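# Vertex Operators of a Neural Free Boson at Finite Neuron Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which vertex operators of the logarithmic Fourier-feature network survive when width and spectral cutoffs grow together, with $\lambda$ neurons per $e$-fold of momentum. At every finite $\lambda$ the limiting field is scale invariant and has the free-boson propagator, but the only conformal maps that preserve its law are affine. For a real charge $a\neq0$, put $t=2a/\sqrt\lambda$ and suppose that $J_0(t)\ne0$. The vertex operator, normal ordered by its phase average, converges almost surely as a distribution if
$$\lambda\log\min_{0<p\le2}\sum_{m\in\mathbb Z}\left|\frac{J_m(t)}{J_0(t)}\right|^p<2,$$
and diverges almost surely under the opposite strict inequality. The case of equality is left open. The limiting operator has scaling dimension $\Delta=-\lambda\log|J_0(t)|$. For $\lambda>2/\log3$ the threshold is $\Delta=1$, as for the Gaussian field. At low density a freezing transition in momentum space removes this bound, and operators of arbitrarily large dimension exist as $\lambda\to0$. On the convergent side of the threshold, finite networks tend to these operators in law. For $a^2<1$ they tend to the free-boson vertex operator whenever the neuron density diverges.

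## 1 Introduction

We construct the vertex operators of a neural free boson in a limit that retains finitely many neurons at each scale, and we locate their existence threshold. The architecture is the logarithmic network from which Robinson obtained the Virasoro algebra [1]. Its features have a common amplitude, and their momenta are uniform in $\log|k|$. The width therefore enters through one dimensionless number, the density $\lambda$ of neurons per $e$-fold of momentum. In [1] the width is sent to infinity before the cutoffs are removed, which sets $\lambda=\infty$. We ask what becomes of the charged fields $e^{ia\phi}$ when $\lambda$ stays finite.

Wide networks of cosine features realize free fields [2], and their finite-width cumulants are usually organized in powers of $1/N$ [3,4,5]. Neural vertex correlators have been evaluated at infinite width in worldsheet theories [6,7]. At fixed width there are obstructions to reflection positivity and clustering [8,9]. The limit studied here removes the cutoffs while keeping every order in $1/\lambda$.

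For a two-dimensional Gaussian field, $:e^{ia\phi}:$ is the imaginary multiplicative chaos. It exists as a random distribution exactly when its scaling dimension is less than one [10,11]. Chaos has also been constructed for non-Gaussian fields [12,13], for complex cascades [14], and for trigonometric products with deterministic frequencies [15]. The standard convergence criteria estimate moments of the multipliers in position space. For multipliers of constant modulus, a criterion of this kind reads $p\Delta<2(p-1)$ with $1<p\le2$, and so cannot go beyond $\Delta<1$.

The network has a different threshold. Expanding the vertex operator in harmonics of the neurons gives a sum of plane waves. Its convergence depends on resonances, the integer combinations of large momenta that nearly cancel. At low density, the resonances that would destroy the operator are absent from a typical network. We prove that the threshold is set by the smallest of the sums $\sum_m|J_m/J_0|^p$ with $0<p\le2$. Both directions are almost-sure statements, and they cover all real charges with $J_0(t)\ne0$ off the critical set. In particular, we obtain vertex operators of dimension greater than one. To our knowledge this phase has not appeared before for a log-correlated field.

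Section 2 defines the finite-density ensemble and identifies its symmetry. Section 3 states the threshold and the limits of finite networks. Section 4 describes the resulting charged sectors. The convergence and divergence estimates are proved in appendices A and B.

The freezing mechanism is that of the random energy model [16]. We use the fractional-moment and size-biasing methods of Kahane and Peyrière [17], applied here in momentum space. One overlap estimate follows the second-moment method for random self-similar measures [18].

## 2 Neural architectures and the finite-density ensemble

### 2.1 The logarithmic prior and the neuron density

In the normalization of [1], the network on $\mathbb R^2$ is
$$\phi_N(x)=\frac2{\sqrt{\lambda_N}}\sum_{j=1}^N\cos\theta_j(x),\qquad \theta_j(x)=k_j\cdot x+\gamma_j,\qquad \lambda_N=\frac N{L_w}.\tag{2.1}$$
All parameters are independent. The phases are uniform, and the momenta have law
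$$\frac{W(|k|)\,d^2k}{2\pi L_w|k|^2},\qquad L_w=\int_0^\infty W(k)\frac{dk}k.\tag{2.2}$$
We allow any measurable window $0\le W\le1$ with compact support in $(0,\infty)$. Removing the regulator means that $W=1$ on an interval $[k_-,k_+]$ with $k_-\to0$ and $k_+\to\infty$. This includes the sharp and raised-cosine windows of [1]. The covariance is $K(r)=2\int W(k)J_0(kr)\,dk/k$.

If $\lambda_N\to\lambda\in(0,\infty)$ as the regulator is removed, the parameters $(k_j,\gamma_j)$ converge locally to a Poisson process of intensity
$$\lambda\,\frac{d^2k}{2\pi|k|^2}\,\frac{d\gamma}{2\pi}.\tag{2.3}$$
We call this the ensemble of density $\lambda$. Its field is $\phi=\phi_<+\phi_>$, where
$$\phi_<(x)=\frac2{\sqrt\lambda}\sum_{|k_j|<1}\bigl[\cos\theta_j(x)-\cos\gamma_j\bigr],\qquad \phi_>(x)=\frac2{\sqrt\lambda}\sum_{|k_j|\ge1}\cos\theta_j(x).\tag{2.4}$$
The first sum is smooth, since $\sum_{|k_j|<1}|k_j|<\infty$ almost surely. The second converges as an $L^2$-bounded martingale in $H^{-r}_{\rm loc}$ for every $r>0$.

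Write $\hat f(\xi)=\int f(x)e^{i\xi\cdot x}d^2x$. For a real test function of zero integral, Campbell's formula gives
$$\log\mathbb E\,e^{i\phi(f)}=\lambda\int\frac{d^2k}{2\pi|k|^2}\left[J_0\!\left(\frac{2|\hat f(k)|}{\sqrt\lambda}\right)-1\right].\tag{2.5}$$
Modulo constants, the field is therefore invariant under translations, rotations and dilations for every $\lambda$.

### 2.2 Current correlations and symmetry

Identify $x$ with $z\in\mathbb C$ and $k$ with $k_1+ik_2$. One neuron contributes $-\bar k(e^{i\theta}-e^{-i\theta})/(2\sqrt\lambda)$ to the current $J=i\partial\phi$. Differentiating the Fourier transform of the logarithm gives, for $n\ge1$ and $z\ne0$,
$$\int\frac{d^2k}{2\pi|k|^2}\,\bar k^{2n}e^{ik\cdot x}=\frac{(-4)^n(2n-1)!}{2z^{2n}}.$$
A cumulant of a Poisson sum is the integral of the corresponding single-neuron moment. Away from the poles we obtain
$$\mathbb E[J(z_1)J(z_2)]=\frac1{(z_1-z_2)^2},\tag{2.6}$$
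$$\kappa_4=\frac6\lambda\left[\frac1{(z_1+z_2-z_3-z_4)^4}+\frac1{(z_1+z_3-z_2-z_4)^4}+\frac1{(z_1+z_4-z_2-z_3)^4}\right].\tag{2.7}$$
Equation (2.7) is the continuum form of the finite-width cumulant in [1]. The ordered contour pairing computed from (2.6) is the canonical one at every density.

The fourth cumulant breaks the remaining conformal symmetry. Suppose that $h$ is holomorphic and injective on a disc $D$, and that $h'\,J\circ h$ has the same law as $J$ there. Then
$$\prod_ih'(z_i)\,\kappa_4(h(z_1),\ldots,h(z_4))=\kappa_4(z_1,\ldots,z_4)$$
as meromorphic functions on $D^4$. The right side has a pole on the connected hypersurface $z_1+z_2=z_3+z_4$, so one of the three denominators on the left vanishes identically on it. The points $(z,w,z,w)$ and $(z,w,w,z)$ exclude the second and third. Hence $h(z)+h(w)=2h\bigl((z+w)/2\bigr)$, and $h$ is affine.

## 3 From neural features to vertex operators

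### 3.1 Normal ordering and the harmonic expansion

Fix a real charge $a\ne0$, put $t=2a/\sqrt\lambda$, and assume that $J_0(t)\neq0$. The phase average of $e^{it\cos\theta}$ is $J_0(t)$. Dividing by it gives the normal-ordered factor of one neuron,
$$F(\theta)=\frac{e^{it\cos\theta}}{J_0(t)}=\sum_{m\in\mathbb Z}c_me^{im\theta},\qquad c_m=i^m\frac{J_m(t)}{J_0(t)}.\tag{3.1}$$
Here $c_0=1$ and $c_{-m}=c_m$. The regulated vertex operator is
$$U_a^\Lambda=e^{ia\phi_<}\,V^\Lambda,\qquad V^\Lambda(x)=\prod_{1\le|k_j|<\Lambda}F(\theta_j(x)).\tag{3.2}$$
The first factor is smooth and invertible, so convergence is decided by $V^\Lambda$.

For an integer vector $\mathbf m$ indexed by the neurons in this product, put $c_{\mathbf m}=\prod_jc_{m_j}$. For a test function $f$,
$$V^\Lambda(f)=\sum_{\mathbf m}c_{\mathbf m}\,e^{i\mathbf m\cdot\gamma}\,\hat f(\mathbf m\cdot k),\qquad \mathbf m\cdot k=\sum_jm_jk_j.\tag{3.3}$$
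We write $\mathbb E_\gamma$ for the average over these phases at fixed momenta. Define
$$R_p=\sum_{m\in\mathbb Z}|c_m|^p,\qquad R=\min_{0<p\le2}R_p,\qquad \Delta=-\lambda\log|J_0(t)|.\tag{3.4}$$
The bound $|J_m(t)|\le(|t|/2)^{|m|}/|m|!$ makes every $R_p$ finite. Infinitely many $c_m$ are nonzero, so $R_p\to\infty$ as $p\to0$ and the minimum is attained. Parseval's identity gives $\lambda\log R_2=2\Delta$.

### 3.2 The existence threshold

Our main result is the following dichotomy for the ensemble of density $\lambda\in(0,\infty)$, with $a\neq0$ real and $J_0(t)\ne0$.

> **(i)** Suppose that $\lambda\log R<2$. Choose $p\in(0,2]$ with $\lambda\log R_p<2$, and let $r>2/p$. Almost surely $U_a^\Lambda$ converges in $H^{-r}_{\rm loc}$ as $\Lambda\to\infty$, and the limit $U_a$ does not vanish identically on any nonempty open set.
>
> **(ii)** Suppose that $\lambda\log R>2$. Almost surely, every nonempty open set supports a test function $\psi$ with $\sup_\Lambda|U_a^\Lambda(\psi)|=\infty$. Moreover, the family $U_a^\Lambda$ is not tight in $H^{-r}_{\rm loc}$ for any $r$.

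Statement (i) is proved in appendix A.1 and statement (ii) in appendix B.

The following count motivates the threshold. There are about $\lambda\log\Lambda$ neurons below the cutoff. The vectors $\mathbf m$ whose entries have empirical distribution $\pi$ number about $\Lambda^{\lambda H(\pi)}$, where $H$ is the Shannon entropy. Each has probability of order $\Lambda^{-2}$ to satisfy $|\mathbf m\cdot k|\lesssim1$ and so to contribute to (3.3). The mean square is dominated by $\pi(m)=J_m(t)^2$ and gives the condition $\Delta<1$. When this distribution has $\lambda H<2$, a typical network has no such resonance. Exponents $p<2$ account for the resonances that are present.

### 3.3 Regulator and feature-width limits

For the finite network (2.1), put $t_N=2a/\sqrt{\lambda_N}$ and let $N_>$ count the neurons with $|k_j|\ge1$. The analogue of (3.2) is
$$U_{a,N}(x)=J_0(t_N)^{-N_>}\exp\Bigl[ia\phi_N(x)-it_N\sum_{|k_j|<1}\cos\gamma_j\Bigr].\tag{3.5}$$
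The subtracted phase is independent of $x$ and cancels in neutral products.

The truncated field in (3.2) has a covariance independent of $\lambda$. Let $\phi^G_\Lambda$ be the centered Gaussian field with that covariance. For $a^2<1$, the free-boson vertex operator is $U_a^G=\lim_\Lambda\Lambda^{a^2}e^{ia\phi_\Lambda^G}$. Appendix A.2 proves the following as the regulator is removed.

> **(iii)** If $\lambda_N\to\lambda\in(0,\infty)$ and the hypotheses of (i) hold, then $U_{a,N}\to U_a$ in law in $H^{-r}_{\rm loc}$.
>
> **(iv)** If $\lambda_N\to\infty$, $a^2<1$ and $r>1$, then $U_{a,N}\to U_a^G$ in law in $H^{-r}_{\rm loc}$.

Reference [1] normal orders with the covariance. With unit reference length, its vertex field is
$$\mathcal V_{a,N}=e^{a^2[K(0)-K(1)]/2}\,e^{ia\phi_N}.$$
Up to a constant phase this equals $Z_NU_{a,N}$, where $Z_N=J_0(t_N)^{N_>}e^{a^2[K(0)-K(1)]/2}$.

Put $L_>=\int_1^\infty W\,dk/k$ and $g_N=L_>/\lambda_N$. By dominated convergence, $\frac12[K(0)-K(1)]-L_>$ tends to a constant $\kappa_0$. The binomial variable $N_>$ has mean $\lambda_NL_>$ and variance at most its mean. When $\lambda_N\to\infty$, the expansion $\log J_0(t)=-t^2/4-t^4/64+O(t^6)$ therefore gives
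$$\log Z_N=a^2\kappa_0+o(1)-\tfrac14a^4g_N\bigl(1+o(1)\bigr)+O_{\mathbb P}(\sqrt{g_N}).\tag{3.6}$$

Take $0<a^2<1$ and a sharp or raised-cosine window on $[\Lambda^{-1},\Lambda]$, so that $g_N\asymp(\log\Lambda)^2/N$. For $N\gg(\log\Lambda)^2$, the field $\mathcal V_{a,N}$ has the free-boson limit, up to a constant factor and the constant phase. For $\log\Lambda\ll N\ll(\log\Lambda)^2$ it tends to zero in probability, while (3.5) still converges to $U_a^G$.

## 4 Charged sectors

### 4.1 Scaling dimensions

Assume the hypotheses of (i) and let $b>1$. Let $U_a^{(b)}$ be defined as in (2.4) and (3.2), with the two ranges of momenta separated at $|k|=b$. If $\nu$ neurons lie in $1\le|k|<b$, then
$$U_a(x/b)=J_0(t)^{-\nu}\,e^{it\sum_{1\le|k_j|<b}\cos\gamma_j}\;U_a^{(b)}(x/b).\tag{4.1}$$
By dilation invariance of (2.3), the last factor has the law of $U_a(x)$. Since $\nu/\log b\to\lambda$ almost surely, the prefactor has modulus $b^{\Delta+o(1)}$. In this sense $U_a$ has scaling dimension
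$$\Delta=-\lambda\log\left|J_0\!\left(\frac{2a}{\sqrt\lambda}\right)\right|=a^2+\frac{a^4}{4\lambda}+O(\lambda^{-2}).\tag{4.2}$$
The expansion is at fixed $a$, and its leading term is the free-boson value.

### 4.2 Dense networks

If $|c_m|\le1$ for every $m$, then $R_p$ decreases with $p$ and $R=R_2$. Otherwise $R_p\ge3$ for every $p$, because $c_0=1$ and $c_{-m}=c_m$. For $\lambda>2/\log3$, the second alternative forces both $\lambda\log R>2$ and $\Delta>1$. At these densities the operator therefore converges for $\Delta<1$ and diverges for $\Delta>1$.

Beyond its first zero, $|J_0|$ stays below $0.41$, which is less than $e^{-1/\lambda}$. The convergent charges thus form one interval, with endpoints $\pm a_c$ given by
$$J_0\!\left(\frac{2a_c}{\sqrt\lambda}\right)=e^{-1/\lambda},\qquad a_c^2=1-\frac1{4\lambda}+O(\lambda^{-2}).\tag{4.3}$$

### 4.3 Dilute networks and the frozen phase

We call the region $\lambda\log R<2<\lambda\log R_2$ the frozen phase. There the vertex operator exists and has $\Delta>1$. For example, $\lambda=1$ and $a=0.9$ give $\Delta\approx1.08$ and $R_1\approx6.97<e^2$.

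The dimensions in this phase are unbounded as $\lambda\to0$. As $t$ runs from zero to the first zero of $J_0$, the quantity $y=-\log J_0(t)$ takes every positive value. On this interval $|J_m(t)|\le4\cdot2^{-|m|}$. For $y\ge1$, the choice $p=1/y$ gives
$$R\le1+8e\sum_{m\ge1}2^{-m/y}\le1+\frac{8e\,y}{\log2}<33y.$$
For $y\le1$ we have $R\le R_2\le e^2<33$. Hence, whenever $\lambda<2/\log33$, every dimension in the range
$$0<\Delta<\frac{\lambda\,e^{2/\lambda}}{33}\tag{4.4}$$
is carried by a convergent vertex operator.

The convergent charges can also form several intervals. Since $R\ge\#\{m:|c_m|\ge1\}$, the quantity $R$ diverges at each zero of $J_0$. At $\lambda=1$, the operator therefore diverges in a punctured neighborhood of $a\approx1.202$. It converges again at $a\approx1.916$, where $|J_0(t)|\approx0.403$ and $\Delta\approx0.91$.

## 5 Discussion and outlook

The logarithmic network has a one-parameter family of scale-invariant continuum limits, all with the same propagator. At finite density the fourth cumulant reduces conformal symmetry to affine maps, and the charged fields acquire the dimensions (4.2). Their existence depends on all the Bessel harmonics of a single neuron. The Gaussian bound $\Delta<1$ persists at high density and fails at low density.

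We have not decided the critical case $\lambda\log R=2$, or the charges at which $J_0(t)=0$. The divergence statement concerns the ensemble (2.3) with the normalization (3.2). It does not exclude limits obtained with a smaller normalizing factor, and we have not proved its analogue for tapered finite networks. For the Gaussian field, such a renormalization gives white noise [10]. The corresponding limit beyond the boundary of the frozen phase remains to be identified.

## A Convergence estimates

Divide momentum space into shells $e^l\le|k|<e^{l+1}$, $l\ge0$. The shell counts $\nu_l$ are independent Poisson variables of mean $\lambda$. For a set $I$ of shells, $\nu_I$ is their total count and $\mathbf m_I$ is the restriction of $\mathbf m$ to their neurons.

Given the counts, we label the neurons of each shell at random. Their momenta are then independent, with density $1/(2\pi|k|^2)$ in the shell. For a momentum in shell $l$, an integer $m\ne0$, a fixed $\xi$ and a function $h\ge0$,
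$$\mathbb E\,h(\xi+mk)\le e^{-2l}\int h.\tag{A.1}$$

### A.1 Fractional moments

Let $\chi\in C_c^\infty(\mathbb R^2)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Define
$$D_l=\sum_{\mathbf m}|c_{\mathbf m}|^2\,\langle\mathbf m\cdot k\rangle^{-2r},$$
where the sum is over vectors whose highest nonzero entry lies in shell $l$. The characters $e^{i\mathbf m\cdot\gamma}$ are orthonormal, and $\|\chi e^{i\xi\cdot x}\|_{H^{-r}}\le C\langle\xi\rangle^{-r}$. For an integer $n\geq0$ and $\Lambda\ge e^n$, it follows that
$$\mathbb E_\gamma\bigl\|\chi\bigl(V^\Lambda-V^{e^n}\bigr)\bigr\|_{H^{-r}}^2\le C\sum_{l\ge n}D_l.\tag{A.2}$$

Since $p/2\le1$, we have $D_l^{p/2}\le\sum|c_{\mathbf m}|^p\langle\mathbf m\cdot k\rangle^{-rp}$. In each term, apply (A.1) to a neuron of shell $l$ with $m_j\ne0$. As $rp>2$,
$$\mathbb E\bigl[D_l^{p/2}\,\big|\,\nu\bigr]\le Ce^{-2l}R_p^{\,\nu_{[0,l]}}.$$
For $0<q\le1$, Jensen's inequality and the Poisson generating function give
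$$\mathbb E\,D_l^{qp/2}\le C\exp\bigl[(l+1)\lambda(R_p^{\,q}-1)-2ql\bigr].\tag{A.3}$$
This bound holds with $\lambda$ and $t$ treated as independent parameters, and $C$ depends on neither.

If $\lambda\log R_p<2$, then $\lambda(R_p^q-1)<2q$ for small $q$. Subadditivity gives
$$\mathbb E\Bigl(\sum_{l\ge n}D_l\Bigr)^{qp/2}\le Ce^{-cn}\tag{A.4}$$
with $c>0$. In particular $\sum_lD_l<\infty$ almost surely.

At fixed momenta, $\chi V^\Lambda$ is a martingale in the Hilbert space $H^{-r}$, because each new factor has phase average one. By (A.2) it is bounded in mean square. It therefore converges almost surely and in mean square, and its limit $V$ satisfies $\mathbb E_\gamma V=1$.

The event that $V$ vanishes on a given disc is unaffected by finitely many of the smooth invertible factors. By Kolmogorov's zero–one law and $\mathbb E_\gamma V=1$, it has probability zero. Countably many discs and cutoff functions $\chi$ suffice, and this proves (i).

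### A.2 Finite networks

Fix a small $\epsilon>0$. Draw an independent Poisson number, of mean $(1+\epsilon)N$, of neurons from (2.2). This number is at least $N$ with probability tending to one. The neurons form a Poisson process, which can be enlarged to the ensemble of density $\lambda'_N=(1+\epsilon)\lambda_N$ because $W\le1$. With probability tending to one, the finite network is thus a subset of that ensemble.

Since $c_0=1$, adding neurons only adds terms to $D_l$. We may therefore use (A.3) with parameters $\lambda_N'$ and $t_N$. In case (iii),
$$\lambda_N'\bigl(R_p(t_N)^q-1\bigr)\longrightarrow(1+\epsilon)\lambda\bigl(R_p(t)^q-1\bigr),$$
which is less than $2q$ for small $q$ and $\epsilon$. In case (iv), take $p=2$ and $q=1$. The limit is then $2(1+\epsilon)a^2$, which is less than $2$ for small $\epsilon$.

Let $V_N$ be the product of the normal-ordered factors with $|k_j|\ge1$, and let $V_N^{e^n}$ be its truncation. In both cases (A.2), (A.4) and Chebyshev's inequality give, for every $\eta>0$,
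$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\Bigl(\bigl\|\chi\bigl(V_N-V_N^{e^n}\bigr)\bigr\|_{H^{-r}}>\eta\Bigr)=0.\tag{A.5}$$

It remains to take the limit at a fixed truncation $\Lambda=e^n$. The truncated field, its infrared part and all their derivatives have second moments bounded on compact sets, uniformly in $N$. They are therefore tight in $C^\infty$. Neurons with $|k|<\kappa$ contribute $O(\kappa^2)$ to these second moments.

In case (iii), the neurons in $\kappa\le|k|<\Lambda$ converge to the Poisson process in total variation, by the Poisson limit of their binomial count. Letting $\kappa\to0$ shows that the truncated operator converges in law to $U_a^\Lambda$.

In case (iv), each neuron contributes $O(\lambda_N^{-1/2})$ to the field. Lindeberg's theorem gives convergence to $\phi^G_\Lambda$. The count in $1\le|k|<\Lambda$, divided by $\lambda_N$, tends to $\log\Lambda$ in probability, so the normalizing factor tends to $\Lambda^{a^2}$. The ultraviolet factor of the Gaussian operator is a martingale in $\Lambda$, with two-point function at most $C(1+|x-y|^{-2a^2})$. For $a^2<1$ it converges in $H^{-r}_{\rm loc}$, $r>1$, as in [10,11].

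Multiplication by the smooth infrared factor is continuous on $H^{-r}_{\rm loc}$. Combining these limits with (A.5) proves (iii) and (iv).

## B Divergence beyond the threshold

Assume that $\lambda\log R>2$, and fix $f\in C_c^\infty$ with $\int f=1$. For integers $M\ge2$ and $s\geq 1$, put $n=Ms$. We study the block of shells $[s,n)$ through
$$G(\xi)=\int f(x)\,e^{i\xi\cdot x}\prod_{e^s\le|k_j|<e^n}F(\theta_j(x))\,d^2x=\sum_{\mathbf m}c_{\mathbf m}e^{i\mathbf m\cdot\gamma}\hat f(\xi+\mathbf m\cdot k).\tag{B.1}$$
Constants may depend on $\lambda,t,f$ and $M$, but not on $s$. Limits are taken as $s\to\infty$. Define the random set
$$\mathcal L=\Bigl\{\xi:\ |\xi|\le Ae^n,\ \ \max_{|\eta|\le e^s}|G(\xi+\eta)|\ge e^{3\delta n}\Bigr\}.$$

The central estimate concerns its area. There is $\delta>0$ such that, for every sufficiently large $M$, one can choose $A,c>0$ with
$$\mathbb E|\mathcal L|\ge c\,e^{2n}\qquad\text{for all large }s.\tag{B.2}$$
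Appendix B.1 deduces (ii) from this estimate. Its proof divides into two cases, according to the entropy of the harmonics. Put
$$\pi_p(m)=\frac{|c_m|^p}{R_p},\qquad H_p=-\sum_m\pi_p(m)\log\pi_p(m),\qquad E_p=\sum_m\pi_p(m)\log|c_m|,$$
with the sums restricted to $c_m\ne0$. Then
$$\log R_p=H_p+pE_p,\qquad \frac{dH_p}{dp}=-p\operatorname{Var}_{\pi_p}\bigl(\log|c_m|\bigr)<0.\tag{B.3}$$
Also $H_p\to\infty$ as $p\to0$, because $\max_m\pi_p(m)\to0$. Appendix B.2 treats $\lambda H_2\le2$, and appendix B.3 treats $\lambda H_2>2$.

### B.1 Insertion of one neuron

We use the Remez inequality in the following form [19]. There is an absolute constant $C_0>1$ such that every trigonometric polynomial $T$ of degree at most $d$ satisfies
$$\sup|T|\le C_0^{\,d}\sup_E|T|\tag{B.4}$$
whenever the measurable set $E$ has at least half the measure of the circle.

Choose an integer $m_*>A$ with $c_{m_*}\ne0$. Choose an integer $b\ge1$ so large that the disc of radius $m_*e^{n-b}$ has area at most $ce^{2n}/2$. Draw one additional neuron $(k,\gamma)$ from the normalized intensity on the shells $[n-b,n)$.

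On the annulus $m_*e^{n-b}\le|\xi|<m_*e^n$, the vector $m_*k$ has density at least $(2\pi bm_*^2e^{2n})^{-1}$. By (B.2), the event $m_*k\in\mathcal L$ has probability bounded away from zero. With probability tending to one, $\nu_{[s,n)}\le2\lambda n$, and hence $\sup|G|\le e^{Cn}$.

On the intersection of these events, choose $|\eta|\le e^s$ with $|G(\eta+m_*k)|\ge e^{3\delta n}$. After the new neuron is inserted, the transform (B.1) at $\eta$ becomes
$$\Phi(\gamma)=\sum_mc_m\,G(\eta+mk)\,e^{im\gamma}.$$
Fix $\epsilon>0$ with $C_0^\epsilon\le e^\delta$. By the factorial decay of $c_m$, the terms with $|m|>\epsilon n$ have total modulus at most one for large $n$. The remaining polynomial has a coefficient, and hence a supremum, of modulus at least $|c_{m_*}|e^{3\delta n}$.

If $|\Phi|<e^{\delta n}$ on half of the circle, (B.4) would give
$$|c_{m_*}|e^{3\delta n}\le e^{\delta n}(e^{\delta n}+1),$$
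which fails for large $n$. With probability bounded away from zero, the enlarged configuration therefore lies in the event
$$\mathcal E_s=\Bigl\{\max_{|\eta|\le e^s}|G(\eta)|\ge e^{\delta n}\Bigr\}.$$

The law of the enlarged configuration has density $\nu_{[n-b,n)}/(\lambda b)$ with respect to the Poisson law. This density has second moment $1+1/(\lambda b)$. The Cauchy–Schwarz inequality then gives, for the original ensemble and all large $s$,
$$\mathbb P(\mathcal E_s)\ge c'>0.\tag{B.5}$$
The events with $s=M,M^2,M^3,\ldots$ involve disjoint shells and are independent. Almost surely infinitely many of them occur, and this holds simultaneously for all large $M$.

Now suppose that $\sup_\Lambda|V^\Lambda(\psi)|<\infty$ for every smooth $\psi$ supported in $\operatorname{supp}f$. By the Banach–Steinhaus theorem there are $C$ and an integer $r$, depending on the realization, such that $|V^\Lambda(\psi)|\le C\|\psi\|_{C^r}$ for all $\Lambda$. Take
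$$\psi=\frac{f\,e^{i\eta\cdot x}}{V^{e^s}},\qquad\text{so that}\qquad V^{e^n}(\psi)=G(\eta).$$
We have $|J_0(t)|\le1$, and almost surely $\nu_{[0,s)}\le2\lambda s$ for large $s$. For $|\eta|\le e^s$ this gives
$$\|\psi\|_{C^r}\le C(se^s)^r\le Ce^{(r+1)s}.\tag{B.6}$$
Thus $\mathcal E_s$ fails for all large $s$ once $\delta M>r+1$, which is a contradiction. Taking $f$ supported in each disc with rational center and radius proves the first assertion of (ii).

For the second assertion, fix an integer $r$, a large $M$ with $\delta M>r+1$, and $\chi\in C_c^\infty$ equal to one on $\operatorname{supp}f$. By (B.5) and (B.6),
$$\|\chi V^{e^n}\|_{H^{-r}}\ge C^{-1}e^{(\delta M-r-1)s}$$
with probability at least $c'-o(1)$. This excludes tightness.

### B.2 Sparse harmonics

Suppose that $\lambda H_2\le2$. There is a unique $p_c\in(0,2]$ with $\lambda H_{p_c}=2$. Since $\lambda\log R_{p_c}>2$, equation (B.3) gives $E_{p_c}>0$. Put $\delta=\lambda E_{p_c}/16$. Given $M$, choose $p<p_c$ and $\beta$ such that
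$$2<\beta<\lambda H_p<2+\frac1{2M},\qquad \lambda E_p>8\delta.$$

Write $\pi=\pi_p$ and $\pi(\mathbf m_I)=\prod_j\pi(m_j)$, with the product over the neurons of $I$. Give each neuron in the block an independent mark $m_j$ with law $\pi$. The contributions of the shells to $-\log\pi(\mathbf m)$ are independent and identically distributed, with mean $\lambda H_p$. The same holds for $\log|c_{\mathbf m}|$, with mean $\lambda E_p$.

We claim that, for large $A$ and $s$, the following conditions hold together with probability at least $1/2$:
$$\pi(\mathbf m_{[l,n)})\le Ae^{-\beta(n-l)}\quad\text{for all }s\le l\le n,\tag{B.7}$$
$$|\mathbf m\cdot k|\le(A-1)e^n,\tag{B.8}$$
$$|G(-\mathbf m\cdot k)|\ge e^{3\delta n}.\tag{B.9}$$
For (B.7), apply the strong law of large numbers starting from the top shell. For (B.8), use $\mathbb E|\mathbf m\cdot k|\le Ce^n$. Each fails with probability at most $1/8$ when $A$ is large, uniformly in $s$.

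For (B.9), write $G(-\mathbf m\cdot k)=c_{\mathbf m}e^{i\mathbf m\cdot\gamma}+\mathcal R$. Orthogonality and $p\le2$ give
$$\mathbb E_\gamma|\mathcal R|^p\le\sum_{\mathbf m'\ne\mathbf m}|c_{\mathbf m'}|^p\,\bigl|\hat f\bigl((\mathbf m'-\mathbf m)\cdot k\bigr)\bigr|^p.$$
Group the terms by the highest shell $l$ in which $\mathbf m'$ differs from $\mathbf m$. The sum of $|c_{\mathbf m'}|^p$ over one group is at most
$$|c_{\mathbf m_{(l,n)}}|^p\,R_p^{\,\nu_{[s,l]}}=\frac{|c_{\mathbf m}|^p}{\pi(\mathbf m_{[s,l]})}.$$
By (A.1), conditionally on the counts and the marks,
$$\mathbb E\,\frac{|\mathcal R|^p}{|c_{\mathbf m}|^p}\le C\sum_{l=s}^{n-1}\frac{e^{-2l}}{\pi(\mathbf m_{[s,l]})}.\tag{B.10}$$

Now apply the strong law starting from the bottom shell. With probability tending to one,
$$-\log\pi(\mathbf m_{[s,l]})\le\Bigl(2+\frac1{2M}\Bigr)(l-s)+\frac s2\qquad\text{for all }s\le l<n.$$
Since $l-s\le Ms$, each term in (B.10) is then at most $e^{-s}$. Hence $|\mathcal R|\le|c_{\mathbf m}|/2$ with probability tending to one. Also $n-s\ge n/2$ and $\lambda E_p>8\delta$, so $|c_{\mathbf m}|\ge e^{4\delta n}$ with probability tending to one. This proves (B.9) and the claim.

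For a given network, let $\mathcal G$ be the set of vectors satisfying (B.7)–(B.9), and put
$$X(\xi)=\sum_{\mathbf m\in\mathcal G}\pi(\mathbf m)\,\mathbf 1\{|\xi+\mathbf m\cdot k|\le e^s\}.$$
This function vanishes outside $\mathcal L$, and the claim gives $\mathbb E\int X\ge e^{2s}$.

To bound its second moment, retain only condition (B.7), which depends on the counts and on $\mathbf m$ alone. Two discs in the sum overlap only if $|(\mathbf m-\mathbf m')\cdot k|\le2e^s$. If the highest shell in which the vectors differ is $l$, this has conditional probability at most $Ce^{2s-2l}$, by (A.1). For fixed $\mathbf m$, such vectors $\mathbf m'$ have total weight at most $\pi(\mathbf m_{[l+1,n)})$. Including the diagonal terms, we find
$$\mathbb E\int X^2\le Ce^{2s}\Bigl[e^{-\beta(n-s)}+\sum_{l=s}^{n-1}e^{2s-2l}e^{-\beta(n-l-1)}\Bigr]\le Ce^{4s-2n},$$
because $\beta>2$. The inequality $(\mathbb E\int X)^2\le\mathbb E|\mathcal L|\cdot\mathbb E\int X^2$ now gives (B.2).

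### B.3 Overlapping harmonics

Suppose that $\lambda H_2>2$. Since $R_2\ge R$, we have $\Delta>1$. Put $\delta=(\Delta-1)/5$ and write
$$G=J_0(t)^{-\nu_{[s,n)}}\,\hat g,\qquad g=f\prod_{e^s\le|k_j|<e^n}e^{it\cos\theta_j}.$$
The identity $|g|=|f|$ fixes the $L^2$ norm of $\hat g$. We show that this norm is spread over an area of order $e^{2n}$.

The sum $\rho_p=\sum_m|J_m(t)|^p$ equals one at $p=2$, where its derivative is $-H_2/2$. We may therefore choose $p\in(2,4)$ with
$$\beta:=\lambda(1-\rho_p)>p-2.$$
Take $M$ so large that $\beta(1-1/M)\ge p-2$ and $\Delta(1-1/M)>1+4\delta$.

For a fixed $u\in C_c^\infty$ and one random neuron in shell $l$, we claim that
$$\mathbb E\bigl\|\widehat{ue^{it\cos\theta}}\bigr\|_p^p\le\rho_p\|\hat u\|_p^p+Ce^{(2-p)l}\bigl(\|u\|_2+e^{-l}\|\nabla u\|_2\bigr)^p.\tag{B.11}$$
The transform on the left is $\sum_ma_me^{im\gamma}$, with $a_m=i^mJ_m(t)\hat u(\xi+mk)$. Jensen's inequality and $p/4<1$ give
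$$\mathbb E_\gamma\Bigl|\sum_ma_me^{im\gamma}\Bigr|^p\le\Bigl(\mathbb E_\gamma\Bigl|\sum_ma_me^{im\gamma}\Bigr|^4\Bigr)^{p/4}\le\sum_{m_1+m_2=m_3+m_4}|a_{m_1}a_{m_2}a_{m_3}a_{m_4}|^{p/4}.$$
The terms with four equal indices integrate over $\xi$ to $\rho_p\|\hat u\|_p^p$.

In every other term no three indices are equal, so the four indices split into two pairs of distinct integers. For $m\ne m'$, equation (A.1) gives
$$\mathbb E_k\int|\hat u(\xi+mk)\,\hat u(\xi+m'k)|^{p/2}\,d^2\xi\le e^{-2l}\Bigl(\int|\hat u|^{p/2}\Bigr)^2.$$
By Cauchy–Schwarz, the remaining terms contribute at most $\bigl(\sum_m|J_m(t)|^{p/4}\bigr)^4$ times this quantity. Finally, apply Hölder's inequality with the weight $w=1+e^{-2l}|\xi|^2$. Since $p/(4-p)>1$,
$$\int|\hat u|^{p/2}\le\Bigl(\int|\hat u|^2w\Bigr)^{p/4}\Bigl(\int w^{-p/(4-p)}\Bigr)^{1-p/4}\le Ce^{(2-p/2)l}\bigl(\|u\|_2+e^{-l}\|\nabla u\|_2\bigr)^{p/2}.$$
This proves (B.11).

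Condition on the counts and add the neurons shell by shell. Every partial product $u$ met in shell $l$ satisfies
$$\|u\|_2+e^{-l}\|\nabla u\|_2\le CB_l,\qquad B_l=1+\sum_{l'=s}^l\nu_{l'}e^{l'-l}.$$
Iterating (B.11), with $\rho_p<1$, gives
$$\mathbb E\bigl[\|\hat g\|_p^p\,\big|\,\nu\bigr]\le C\rho_p^{\,\nu_{[s,n)}}+C\sum_{l=s}^{n-1}\nu_lB_l^p\,e^{(2-p)l}\rho_p^{\,\nu_{(l,n)}}.$$
The variable $\nu_lB_l^p$ has bounded mean and is independent of the higher counts. Each higher shell contributes a factor $\mathbb E\rho_p^{\nu_{l'}}=e^{-\beta}$. Our choices of $\beta$ and $M$ therefore give
$$\mathbb E\|\hat g\|_p^p\le Ce^{-\beta(n-s)}+C\sum_{l=s}^{n-1}e^{(2-p)l-\beta(n-l-1)}\le Ce^{(2-p)n}.\tag{B.12}$$

Every realization has $\int|\hat g|^2=Q$, where $Q=\int|\hat f|^2$. We discard three contributions to the expectation of this integral.

1. The gradient bound gives $\mathbb E\int|\xi|^2|\hat g|^2\le Ce^{2n}$. The region $|\xi|>Ae^n$ thus contributes at most $Q/4$ when $A$ is large.
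2. The event $|J_0(t)|^{-\nu_{[s,n)}}<e^{(1+4\delta)n}$ has probability tending to zero, by the law of large numbers. It contributes $o(1)$.
3. The points with $|\xi|\le Ae^n$ and $|\hat g(\xi)|<e^{-(1+\delta)n}$ contribute $O(e^{-2\delta n})$.

All remaining points satisfy $|G(\xi)|\ge e^{3\delta n}$ and lie in $\mathcal L$. For large $s$, Hölder's inequality gives
$$\frac Q2\le\mathbb E\int_{\mathcal L}|\hat g|^2\le\bigl(\mathbb E|\mathcal L|\bigr)^{1-2/p}\bigl(\mathbb E\|\hat g\|_p^p\bigr)^{2/p}.$$
With (B.12), this is (B.2). The proof of (ii) is complete.
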